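# In Three or More Dimensions, Every Continuous Memoryless Estimation Algorithm That Converges for All Exciting Regressors Is Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which recursive algorithms identify the parameter of a noise-free linear regression for every periodic sequence of regressor vectors that spans the space. Suppose that the dimension is at least three, that the algorithm stores only its current estimate, and that its update is continuous. We prove that it is then exactly mirror descent for an essentially unique convex potential. No linearity, differentiability, metric or Lyapunov function is assumed. Conversely, continuous, strictly decrescent mirror descent with a superlinear potential converges for every full rank ergodic input, and does so exponentially under a nondegeneracy condition. For linear algorithms continuity can be dropped, and only normalized LMS in a fixed metric remains. The necessity results use unrestricted regressor vectors and fail in dimension two.

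## I. Introduction

An unknown vector $a\in\mathbb R^N$ is observed through

$$y_k=x_k'a, \tag{1}$$

where the regressors $x_k$ are known nonzero vectors and the prime denotes transposition. A *memoryless algorithm* for estimating $a$ is a recursion

$$w_{k+1}=F(w_k,x_k,y_k), \tag{2}$$

with $F:\mathbb R^N\times(\mathbb R^N\setminus\{0\})\times\mathbb R\to\mathbb R^N$. For a single step we write $w^+=F(w,x,y)$, and we call $e=y-x'w$ its error. The standard example is normalized LMS,

$$w^+=w+\mu e\,\frac{Qx}{x'Qx}, \tag{3}$$

with $0<\mu<2$ and a fixed symmetric positive definite $Q$.

Bitmead and Anderson [1] proved that (3), with $Q=I$, converges exponentially for ergodic inputs of full rank. They suggested that the same might be true of every linear decrescent algorithm, and that a common structure might lie behind the algorithms that work. We find such a structure, assuming neither linearity nor decrescence.

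Call (2) *universal* if $w_k\to a$ for every $a$, every $w_0$, and every periodic sequence $\{x_k\}$ that spans $\mathbb R^N$. A periodic sequence with a random phase is stationary and ergodic. Universality is therefore necessary for any theorem that covers all full rank ergodic regressors, or all persistently exciting ones.

A large family of convergent algorithms is known. Let $\varphi$ be differentiable and strictly convex, with Bregman divergence

$$D(a,w)=\varphi(a)-\varphi(w)-\nabla\varphi(w)'(a-w).$$

A step of *mirror descent* [2,3], or relaxed Bregman projection, has the form

$$\nabla\varphi(w^+)=\nabla\varphi(w)+tx \tag{4}$$

for a scalar $t$, which may depend on $(w,x,y)$. When $y=x'a$, expansion gives

$$D(a,w)-D(a,w^+)=te-D(w,w^+). \tag{5}$$

Thus $D(a,\cdot)$ does not increase provided that

$$D(w,w^+)\le te. \tag{6}$$

For $\varphi(w)=\frac12w'Q^{-1}w$, conditions (4) and (6) give (3) with $0\le\mu\le2$. Convergence of such methods is studied in [2,4], and exponential rates for independent data are given in [5]. Our concern is the converse.

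Earlier characterizations start from other premises. Csiszár [6] derives least squares and Bregman rules from axioms on the selection of a solution. Srebro, Sridharan and Tewari [7] show that some mirror descent is nearly optimal for a broad class of online problems, which does not exclude other methods. Li et al. [8] give conditions under which a reparametrized gradient flow is a mirror flow, and [9] derives exponential family structure from invariance to the order of the data.

Several particular classes are also known to fail. Sethares [10] destabilizes LMS variants with nonlinear data functions, and Rupp [11] discusses divergence of asymmetric updates. Barakat et al. [12] obtain linear regret from a metric that is not a Hessian, by following a loop with nonzero circulation; our Lemma 5 uses a related idea. Each of these works prescribes the form of the update. In our theorem the update is an arbitrary continuous map, and its exact form is the conclusion.

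Section II states the classification and its converse. Section III applies it to three classes of algorithms, and Section IV concludes. The main proof is in the Appendix.

## II. Main Result

**Theorem 1:** *Let $N\ge3$, and let $F$ be continuous and universal. Then there is a continuously differentiable, strictly convex $\varphi:\mathbb R^N\to\mathbb R$ such that every step of $F$ satisfies (4) and (6), with $te>0$ whenever $e\ne0$. Among such functions, (4) determines $\varphi$ up to a positive factor and an affine term.*

*Proof:* See Appendix.

The theorem is exact for errors of every size. It also describes the algorithm on noisy data, since any single pair $(x,y)$ is noise-free for some $a$.

The proof has two main steps. First, a universal algorithm cannot go round a cycle on data that some $a$ fits. Three equations with independent regressors always have a solution, so the regressors that carry the estimate round a triangle must be coplanar. As in the classical coordinatization of affine space, this produces coordinates in which each small step is parallel to its regressor.

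Second, we exclude longer cycles by placing $a$ far away. This shows that the new coordinates are the gradient of a convex function and gives (6). The idea of obtaining a potential from the absence of cycles is familiar from Carathéodory's thermodynamics [13] and from revealed preference theory [14].

For the converse, call $\{x_k\}$ a *full rank ergodic input* if it is stationary and ergodic, $x_0\neq0$ almost surely, and no proper subspace contains $x_0$ almost surely.

**Theorem 2:** *Let $\varphi$ be continuously differentiable and strictly convex, with $\varphi(w)/|w|\to\infty$ as $|w|\to\infty$. Let $F$ be continuous and satisfy (4) and (6), with strict inequality when $e\neq0$. Then $w_k\to a$ with probability one for every full rank ergodic input.*

*The convergence is exponential if, in addition, $\varphi$ is $C^2$ near $a$, $\nabla^2\varphi(a)$ is positive definite, and the ratios $\mu_k=x_k'(w_{k+1}-w_k)/e_k$ stay in a compact subinterval of $(0,2)$. (Put $\mu_k=1$ when $e_k=0$.)*

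*Proof:* We use the block argument of [1]. By [15, Theorems 26.5 and 26.6], $\nabla\varphi$ is a homeomorphism of $\mathbb R^N$. Convexity gives

$$D(a,w)\ge|\nabla\varphi(w)|+\varphi(a)-\max_{|z-a|\le1}\varphi(z),$$

so $D(a,\cdot)$ has compact sublevel sets.

The support of the law of $x_0$ contains a basis. By ergodicity, for some $n$ the block $(x_0,\dots,x_{n-1})$ spans with positive probability. Hence some compact set $C$ of spanning blocks of nonzero vectors has probability $\beta>0$. Almost surely, at least $(\beta/n+o(1))k$ disjoint blocks in $C$ occur before time $k$.

By (5), $D(a,w_k)$ decreases to a limit $c$. A spanning block strictly reduces $D(a,w)$ whenever $w\neq a$. If $c>0$, compactness bounds this reduction away from zero for blocks in $C$ and $c\le D(a,w)\le D(a,w_0)$, which is impossible. So $w_k\to a$.

Under the further assumptions, for large $k$ the step is (3) with $\mu=\mu_k$ and $Q=H_k^{-1}$. Here $H_k$ is the mean Hessian on the segment $[w_k,w_{k+1}]$, and $H_k\to H=\nabla^2\varphi(a)$. The matrix multiplying $w_k-a$ therefore differs by $o(1)$ from

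$$I-\mu_k\frac{H^{-1}x_kx_k'}{x_k'H^{-1}x_k}.$$

In the norm defined by $H$, this matrix fixes every $z$ with $x_k'z=0$ and shortens every other vector. By compactness, products over blocks in $C$ have norm at most some $\rho\in(0,1)$. Thus $\limsup k^{-1}\log|w_k-a|\le(\beta/n)\log\rho<0$. ∎

Every potential allowed in Theorem 2 occurs. Take $w^+$ to minimize $D(\cdot,w)$ on $\{z:x'z=y\}$; then $te=D(w,w^+)+D(w^+,w)$. The necessary and the sufficient conditions for convergence differ only in the growth of $\varphi$ and in the case of equality in (6).

The restriction $N\ge3$ is essential. For $x=(\xi_1,\xi_2)'$ consider

$$w^+=w+e\,\frac{(\xi_1^3,\xi_2^3)'}{\xi_1^4+\xi_2^4}.$$

This step makes $w^+-a$ a multiple of $(-\xi_2,\xi_1)'$ and preserves the inner product of $w-a$ with $(-\xi_2^3,\xi_1^3)'$. By Hölder's inequality it strictly reduces $\|w-a\|_4$ when $e\neq0$, so the algorithm is universal. If (4) held, the regressors $(1,0)'$, $(0,1)'$ and $(1,1)'$ would force $\nabla\varphi(w)=\lambda w+c$. The regressor $(1,2)'$, which moves $w$ along $(1,8)'$, contradicts this.

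## III. Implications for the Design of Algorithms

**(a) Linear algorithms.** Gains that apply a sign or a reciprocal to the entries of $x$ are discontinuous. A separate argument covers them, and settles the suggestion of [1] for memoryless linear gains.

**Theorem 3:** *Let $N\ge3$ and $w^+=w+g(x)e$, with $g$ Borel measurable. The following are equivalent.*

1. *The algorithm is universal.*
2. *It is (3), with a fixed symmetric positive definite $Q$ and $\mu=\mu(x)\in(0,2)$.*
3. *Some fixed norm of $w-a$ strictly decreases whenever $e\ne0$.*
4. *It converges exponentially with probability one for every full rank ergodic input.*

*Proof:* Put $A_x=I-g(x)x'$, and call a product of such matrices *spanning* if its regressors span. Clearly 2 implies 3, and 4 implies 1. Under 3 every spanning product has norm less than one, and counting blocks as in Theorem 2 gives 4.

Assume 1, so that spanning products have spectral radius less than one. For a basis $x_1,\dots,x_N$, the matrix $I-A_{x_N}\cdots A_{x_1}$ is invertible, and its range lies in the span of the $g(x_i)$. Hence $g$ takes bases to bases. A nonzero subspace invariant under all $A_x$ contains $g(x)$ for every $x$ not orthogonal to it, so it is $\mathbb R^N$.

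Let $\mathcal I$ be the linear span of the spanning products. It is closed under multiplication on either side by $g(x)x'$. It contains some $B\neq0$: a basis of $v^\perp$ followed by $x$ does not annihilate $v$ if $x'v\ne0$ and $v$ is not parallel to $g(x)$. Choose $z$ with $Bg(z)\ne0$. The matrices $g(x)x'Bg(z)z'$ show that $uz'\in\mathcal I$ for every $u$. The vectors $z$ with this last property form a nonzero subspace invariant under all $A_x'$. Its orthogonal complement is invariant under all $A_x$, hence zero. Thus $\mathcal I$ contains every matrix.

Since $|\operatorname{tr}AB|\le N$ for every product $A$ and every spanning product $B$, the products are bounded. So every $A_x$ is nonexpansive for the norm $\|v\|=\sup_A|Av|$, where the empty product is included. As $g(x)\neq0$, boundedness of the powers of $A_x$ gives $0<\mu(x):=x'g(x)\le2$. The averages of these powers tend to $I-g(x)x'/\mu(x)$, a projection of norm one onto $x^\perp$.

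A real normed space of finite dimension at least three is Euclidean if every hyperplane through the origin is the range of a projection of norm one [16,17]. Thus $\|v\|^2=v'Q^{-1}v$. The projections are orthogonal for this norm, so $g(x)$ is parallel to $Qx$. If $\mu(x)=2$, complete $x$ to a $Q$-orthogonal basis. One pass through it sends $Qx$ to $-Qx$, contrary to 1. This proves 2. ∎

**(b) Error nonlinearities and variable metrics.** Two common ways of modifying (3) can change only its step size.

**Corollary 1:** *Let $N\ge3$ and let $F$ be continuous and universal. Suppose that $w^+-w$ depends only on $(x,e)$, or that it is a scalar multiple of a vector depending only on $(w,x)$. Then $F$ is (3), with a constant $Q$ and $\mu=\mu(w,x,y)\in(0,2]$.*

*Proof:* Put $f=\nabla\varphi$, normalized so that $f(0)=0$. It suffices to show that $f$ is linear.

In the first case $\varphi(\cdot+b)$ also satisfies (4). Uniqueness gives $f(w+b)=\lambda(b)f(w)+f(b)$, and hence

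$$(\lambda(b)-1)f(w)=(\lambda(w)-1)f(b).$$

The range of $f$ is open, so $\lambda\equiv1$. Thus $f$ is additive and continuous.

In the second case, $t$ covers an interval about zero as $e$ varies. So $f^{-1}$ maps each chord of the open convex set $f(\mathbb R^N)$ locally, and therefore wholly, into a line. In dimension at least two, a continuous injection with this property is the restriction of a projective map [18]. Its inverse $f$ is finite on all of $\mathbb R^N$, so it is affine. ∎

In particular, an explicit natural gradient step with a continuous metric can be universal only if the metric is constant up to a scalar factor. This holds even when the metric is a Hessian.

**(c) Algorithms that reuse recent data.** Consider

$$w_{k+1}=G(w_k;\,x_k,y_k,\dots,x_{k-M},y_{k-M}), \tag{7}$$

where zero regressors are now allowed, also in the definition of universality. A *record* is a finite string of noise-free data, preceded and followed by $M$ zero data. Let $w$ be the estimate when the string begins, and $w^+$ the estimate after the trailing zeros.

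**Corollary 2:** *Let $N\geq3$, and let $G$ be continuous and universal. There is a continuously differentiable, strictly convex $\varphi$ such that, for every record, $\nabla\varphi(w^+)-\nabla\varphi(w)$ lies in the span of its regressors. If $w^+$ fits the record, it minimizes $D(\cdot,w)$ among all vectors that do.*

*Proof:* See Appendix, part (viii).

The last property is the known implicit regularization of mirror descent [19]. For (7) it follows from convergence alone.

## IV. Conclusion

For $N\ge3$, a continuous memoryless algorithm that converges for all periodic spanning regressors is mirror descent, and a Bregman divergence is a Lyapunov function for it. Its design therefore consists of choosing a convex potential and a scalar step rule.

Theorem 2 applies to tapped delay lines as it stands. Theorem 1 applies to a delay line when convergence is required even if updates are skipped, since any regressor can then be shifted in between updates. We have not proved necessity for a delay line that updates at every sample. Constrained parameter sets and algorithms with a persistent internal state, such as recursive least squares, also lie outside the theorem.

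## V. Appendix - Proof of Theorem 1

Write $T(w,x,e)=F(w,x,x'w+e)$, and let $\mathbb S$ be the unit sphere. For a given $a$, a point is *reachable* from $w$ if finitely many steps with data (1) lead to it.

### (i) Absence of Cycles

**Lemma 1:** *$T(w,x,0)=w$. If a finite chain of steps returns to its starting point, and some $a$ fits all its data, then all its errors are zero. In particular, $T(w,x,e)\neq w$ for $e\neq0$.*

*Proof:* Take $a=w$ and a periodic spanning input containing $x$. Passing to the limit in (2) along the times when $x_k=x$ gives the first claim.

Suppose that a chain from $w$ to $w$ has a nonzero error. The first such error occurs at $w$, so its regressor is not orthogonal to $a-w$. Append a basis of $(a-w)^\perp$ and repeat periodically. The input spans, and the estimate returns to $w\neq a$ after every period, contrary to universality. ∎

### (ii) One Step Reaches Every Nearby Point

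**Lemma 2:** *For each compact set $K$ there is $r>0$ such that, if $w\in K$ and $|z-w|<r$, then $z=T(w,x,e)$ for some $x\in\mathbb S$ and $e\in[0,1]$.*

*Proof:* The displacement $h(w,x,e)=T(w,x,e)-w$ is nonzero for $e>0$. All homotopies below take values in $\mathbb R^N\setminus\{0\}$. For any $w$ and $R>0$, the map $h(w,\cdot,1)$ on $\mathbb S$ is homotopic to $h_R(x)=h(-Rx,x,R)$. We first show that $h_R$ is not homotopic to a constant.

Take $a=0$ and an orthonormal basis $b_1,\dots,b_N$. For an orthogonal matrix $O$, let $P_O$ be the result of one pass through $Ob_1,\dots,Ob_N$. For each $(O,w)$ there is $n\ge1$ with $|P_O^nw|<1$. This is an open condition, so $n$ can be chosen bounded on compact sets of pairs $(O,w)$. Orbits starting in the closed unit ball therefore return to it at bounded intervals, and stay in a ball of some radius $R_0$. Fix $R>R_0$. There is then one $n$ with $|P_O^nw|\le R_0$ for all $O$ and all $|w|=R$.

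Put $\pi(O)=Ob_N$, and start these $nN$ steps at $-R\pi(O)$. Their total displacement has positive inner product with $\pi(O)$. As a function of $O$, it is thus homotopic to $\pi$.

Now keep the last regressor fixed, and move every other regressor $Ob_i$ to $Ob_1$ along $O\gamma_i(s)$, where $\gamma_i$ is a path in $\mathbb S$. The total displacement never vanishes. If it did, Lemma 1 would make all errors zero, and the last step would then act at $-R\pi(O)$ with error $R$. At the end of the deformation only the last step moves the estimate. Hence $h_R\circ\pi$ is homotopic to $\pi$.

The reflections $I-2uu'$, $u\in\mathbb S$, form a copy of $\mathbb{RP}^{N-1}$. On it $\pi$ takes each value other than $b_N$ exactly once, so it has degree one modulo 2. Thus neither $\pi$ nor $h_R$ is homotopic to a constant.

Let $r$ be the minimum of $|h(w,x,1)|$ on $K\times\mathbb S$. Suppose that some $b$ with $|b|<r$ is not a value of $h(w,\cdot,\cdot)$ on $\mathbb S\times[0,1]$. Then $h(w,\cdot,1)$ is homotopic to $h(w,\cdot,1)-b$, and hence to the constant $h(w,\cdot,0)-b$. This is a contradiction. ∎

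### (iii) Dual Coordinates

**Lemma 3:** *There is a local homeomorphism $f:\mathbb R^N\to\mathbb R^N$ with the following property. Every point lies in an open ball, called a chart, on which $f$ is injective and such that every step beginning and ending in the ball satisfies*

$$f(w^+)-f(w)=tx \tag{8}$$

*for a scalar $t$.*

*Proof:* By Lemma 2, a given point $w_0$ lies in an open ball $B$ in which any point can be taken to any other by a step with $x\in\mathbb S$ and $e\in[0,1]$.

Data with independent regressors always have a common solution. By Lemma 1, the regressors of all steps between distinct $u,w\in B$, in either direction, therefore lie on one line $\ell(u,w)$ through the origin. For the same reason, the three lines of any triangle in $B$ lie in a common plane.

Three further properties follow from continuity of $T$.

- The map $\ell$ is continuous on distinct pairs, by compactness of $\mathbb S\times[0,1]$.
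- The map $\ell(u,\cdot)$ takes every value arbitrarily near $u$, since we may use any regressor with a small error.
- The map $\ell(u,\cdot)$ is open, since we may perturb the regressor of a step.

We claim that the three lines of a triangle are either all equal or all distinct. Suppose instead that $\ell(u,w)=\ell(u,z)=L\ne\ell(w,z)$. Choose $q$ near $w$, with $\ell(w,q)$ a fixed line outside $L+\ell(w,z)$. Then $L$, $\ell(w,q)$ and $\ell(z,q)$ are independent, and they remain so on a neighbourhood of $q$. On that neighbourhood

$$\ell(u,q)\subset\big(L+\ell(w,q)\big)\cap\big(L+\ell(z,q)\big)=L,$$

contradicting openness.

Choose $o,u\in B$ with $\ell(w_0,o)\neq\ell(w_0,u)$, and a nonzero $b\in\ell(o,u)$. For $w$ near $w_0$, the triangle $o,u,w$ has three distinct coplanar lines. Define $f(w)$ as the intersection of $\ell(o,w)$ with $b+\ell(u,w)$. This is continuous in $w$ and equals neither $0$ nor $b$.

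If $\ell(o,u),\ell(o,w),\ell(o,z)$ are independent, the points $0,b,f(w),f(z)$ form a nondegenerate tetrahedron. The planes $\ell(o,w)+\ell(o,z)$ and $\ell(u,w)+\ell(u,z)$ are parallel to two of its faces, and both contain $\ell(w,z)$. Therefore

$$f(w)-f(z)\in\ell(w,z).$$

Such points $z$ are dense by openness, so this holds for all distinct $w,z$ near $w_0$.

If $f(w)=f(z)$ with $w\neq z$, then $\ell(o,w)=\ell(o,z)$ and $\ell(u,w)=\ell(u,z)$. By the claim both lines equal $\ell(w,z)$, which is impossible. So $f$ is injective near $w_0$, and it is open by invariance of domain.

Suppose that $f$ and $\tilde f$ are continuous injections with property (8) on a common small ball. Their differences $f(w)-f(z)$ and $\tilde f(w)-\tilde f(z)$ are parallel. By similar triangles the ratio is constant, so $\tilde f=\lambda f+c$ with $\lambda\neq0$. Since $\mathbb R^N$ is simply connected, continuation through overlapping balls gives a global $f$. ∎

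The last paragraph, applied to the gradients of two potentials, proves the uniqueness assertion of Theorem 1.

In (8), $t$ is continuous and vanishes only when $e=0$. By connectedness, its sign for small $e>0$ is the same for all $w$ and $x$. Replacing $f$ by $-f$ if necessary, we take this sign to be positive.

### (iv) Steering the Estimate

Work in a chart, with coordinate $p=f(w)$ and inverse $w=\psi(p)$. Let $K$ be a closed ball in these coordinates. Let the unit vector $v$ and the parameter $a$ satisfy $v'(a-\psi(p))>0$ on $K$. We call the component of a vector orthogonal to $v$ its *horizontal part*.

For a unit vector $d\perp v$ and $e\in[0,1]$, the regressor

$$x(p,d,e)=d+\frac{e-d'(a-\psi(p))}{v'(a-\psi(p))}\,v \tag{9}$$

has horizontal part $d$ and produces error $e$ under (1). These regressors are bounded and have norm at least one. So, for all small $\varepsilon>0$, the corresponding steps from $K$ with $e\le\varepsilon$ end in the chart. By compactness there is $l(\varepsilon)>0$ such that $t\ge l(\varepsilon)$ whenever $e=\varepsilon$.

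Given directions $d_i$, lengths $l_i\ge0$ and errors $e_i\in[0,\varepsilon]$, define a *trial path* by

$$p_i=p_{i-1}+l_i\,x(p_{i-1},d_i,e_i),\qquad i=1,\dots,n. \tag{10}$$

Its horizontal motion does not depend on the $e_i$.

**Lemma 4:** *Fix the directions, and let $p_0$ and the lengths $l_i\le l(\varepsilon)$ depend continuously on $s\in[0,1]$. Suppose that all trial paths stay in $K$. Let $J$ be continuous on $K$, with $J(p_n)>0$ for every trial path at $s=0$ and $J(p_n)<0$ for every trial path at $s=1$. Then some trial path is a trajectory of the algorithm and has $J(p_n)=0$.*

*Proof:* Let $t_i$ be the coefficient in (8) of the actual step from $p_{i-1}$ with regressor $x(p_{i-1},d_i,e_i)$. The continuous function $t_i-l_i$ is nonpositive when $e_i=0$ and nonnegative when $e_i=\varepsilon$. Likewise $J(p_n)$ has opposite signs on the faces $s=0$ and $s=1$. By the Poincaré–Miranda theorem, these $n+1$ functions have a common zero in $[0,\varepsilon]^n\times[0,1]$. ∎

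### (v) Existence of a Potential

**Lemma 5:** *There is a continuous $\chi:\mathbb R^N\to\mathbb R$ which, in each chart, is a $C^1$ function of $p$ with gradient $\psi(p)$.*

*Proof:* Suppose that a triangle $\Gamma$ in the interior of a coordinate ball $K$ has $\oint_\Gamma\psi(p)'dp=c\ne0$. Orient it so that $c>0$. Since $N\geq 3$, there is a unit vector $v$ orthogonal to its sides. Take $a=Rv$ with $R$ large.

Start at a vertex $p_0$. Let the horizontal motion follow $\Gamma$ scaled about $p_0$ by $1-s$, and then the reverse of $\Gamma$ scaled by $s$. Cut each side into $m$ equal pieces. The sum of the $l_i$ is always the perimeter of $\Gamma$. By (9), the motion along $v$ is $O(1/R)$ uniformly, so all trial paths stay in $K$. Moreover,

$$R\,v'(p_n-p_0)=\sum_i l_i\big(e_i+d_i'\psi(p_{i-1})\big)\frac{R}{R-v'\psi(p_{i-1})}.$$

Choose $R$ large, then $\varepsilon$ small, then $m$ large. By uniform continuity of $\psi$, the sum is close to $c$ at $s=0$ and to $-c$ at $s=1$, for all choices of the $e_i$. Lemma 4 with $J(p)=v'(p-p_0)$ gives a nonconstant closed trajectory, contrary to Lemma 1.

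All such integrals therefore vanish, and $\psi$ is locally a gradient. Local primitives differ by constants, so they continue to a function on the simply connected space $\mathbb R^N$. ∎

Define

$$V_a(w)=\chi(w)-a'f(w).$$

Its gradient in the coordinate $p$ is $w-a$, which vanishes only at $w=a$.

### (vi) Every Descent Can Be Followed

**Lemma 6:** *After changing the signs of both $f$ and $\chi$ if necessary, the following holds. For every $a$ and every $w\ne a$ there is an open neighbourhood $U$ of $w$ such that $z$ is reachable from $u$ whenever $u,z\in U$ and $V_a(z)<V_a(u)$.*

*Proof:* Fix $a_0\ne w_0$, put $v=(a_0-w_0)/|a_0-w_0|$, and identify points near $w_0$ with their coordinates $p$. Choose a coordinate ball $K$ about $w_0$ and a compact neighbourhood $A$ of $a_0$ such that $v'(a-\psi(p))>0$ on $A\times K$. For $a\in A$, the function $V_a$ is strictly monotone along $v$ in $K$. A point of $K$ is thus determined by its horizontal part and its value of $V_a$.

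The regressors (9) are bounded uniformly for $a\in A$. Choose a concentric open ball $C$ so small that trial paths starting in $C$ with $\sum l_i\le N\operatorname{diam}C$ stay in $K$.

Fix a horizontal direction $d$. With parameter $a_0$, take an actual step from $w_0$ using (9), with direction $d$ and error $e_1>0$. Follow it by a step with direction $-d$ and error $e_2$. If $e_1$ is small enough, the intermediate value theorem supplies an arbitrarily small $e_2$ for which the horizontal part returns to its initial value. By Lemma 1 the point itself does not return. Hence $V_{a_0}$ changes by some $\eta\neq0$.

Let $W_{a,s}(u)$ be the result of these two steps from $u$, with parameter $a$ and errors $se_1,se_2$. It is continuous, and $W_{a,0}(u)=u$. With $e_1,e_2$ small, it lies in $C$ for all $s\in[0,1]$ and all $(a,u)$ near $(a_0,w_0)$.

Suppose that $\eta<0$. For $a$ near $a_0$, and $u,z$ near $w_0$ with $V_a(z)<V_a(u)$, we have

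$$V_a(W_{a,1}(u))<V_a(z)<V_a(W_{a,0}(u)).$$

Start a trial path at $W_{a,s}(u)$ and move its horizontal part to that of $z$, one coordinate at a time. As directions use an orthonormal basis of $v^\perp$ and its negatives. As lengths use the positive and negative parts of the coordinate differences, each cut into $m$ equal pieces. These lengths are continuous in $s$.

Along this path (10), the $i$-th step changes $V_a$ by $l_i(-e_i+o(1))$, uniformly as $m\to\infty$. The total change is therefore arbitrarily small for small $\varepsilon$ and large $m$. Lemma 4 with $J=V_a-V_a(z)$ gives a trajectory whose end has the horizontal part and the value of $z$. Its end is therefore $z$.

So, if $\eta<0$, the stated property holds for all pairs $(a,w)$ near $(a_0,w_0)$. If $\eta>0$, the same argument gives the property with the inequality reversed. No pair has both properties, since two distinct points would then be reachable from each other. The set $\{(a,w):a\ne w\}$ is connected, so one property holds everywhere. Choose the signs accordingly. ∎

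By compactness, if $V_a$ strictly decreases along a continuous path that avoids $a$, then the end of the path is reachable from its beginning.

### (vii) Convexity

**Lemma 7:** *$V_a(w)\ge V_a(a)$ for all $a$ and $w$.*

*Proof:* Suppose that $V_a$ takes a value $c<V_a(a)$. On a segment from $a$ to a point with that value, let $w$ be the first point at level $c$. Let $\Sigma$ be the component of $\{V_a=c\}$ containing $w$.

The level set has no critical point. So $\Sigma$ is a connected $(N-1)$-manifold without boundary, closed as a subset of $\mathbb R^N$. Locally it has an upper side, where $V_a>c$, and a lower side, where $V_a<c$.

By the Jordan–Brouwer theorem for such hypersurfaces (Alexander duality modulo 2, see [20]), the complement of $\Sigma$ has exactly two components. Since $\Sigma$ is connected, all upper sides lie in one of them, say $O_+$, and all lower sides in the other. The choice of $w$ gives $a\in O_+$.

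By universality, some finite string of regressors takes $w$ into $O_+$. Deform the string continuously to one whose members are all orthogonal to $a-w$. The final estimate traces a path from $O_+$ to $w$. The first point at which this path meets $\Sigma$ belongs to

$$\Sigma_0=\{u\in\Sigma:\ u\text{ is a limit of points reachable from }w\text{ with }V_a>c\}.$$

The set $\Sigma_0$ is closed. It is also open in $\Sigma$. Indeed, for $u\in\Sigma_0$, the neighbourhood $U$ of Lemma 6 contains a reachable $z$ with $V_a(z)>c$. Every point of $U$ with a smaller value is then reachable, so $U\cap\Sigma\subset\Sigma_0$.

Hence $w\in\Sigma_0$. Some $z$ near $w$ with $V_a(z)>c$ is reachable from $w$, and by Lemma 6, $w$ is reachable from $z$. This contradicts Lemma 1. ∎

Put $\varphi(w)=w'f(w)-\chi(w)$. Lemma 7 says that

$$\varphi(a)-\varphi(w)-f(w)'(a-w)=V_a(w)-V_a(a)\ge0. \tag{11}$$

Thus $\varphi$ is convex and has the continuous subgradient $f$. It follows that $\varphi$ is $C^1$, that $\nabla\varphi=f$, and that (11) equals $D(a,w)$. If $\varphi$ were affine on a segment, $f$ would be constant there. So $\varphi$ is strictly convex.

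By [15, Theorem 26.5], the gradient of a finite, differentiable, strictly convex function on $\mathbb R^N$ is a homeomorphism onto an open convex set. Call this set $\Omega$. The coordinate $p$ and its inverse $\psi$ are now global.

### (viii) Steps of Arbitrary Size

Consider any step $w^+=F(w,x,y)$, and put $p=f(w)$, $p^+=f(w^+)$. Regard the functions $V_a$ as defined on $\Omega$. Suppose that some $a_0$ with $x'a_0=y$ has

$$\eta=V_{a_0}(p^+)-V_{a_0}(p)>0.$$

Choose a unit vector $v\perp x$, with its sign such that $v'(p-p^+)\ge0$. The parameter $a=a_0+Rv$ also fits the datum. For $s\in[0,1]$ define

$$\begin{aligned}
q(s)&=p^++s(p-p^+),\\
h(s)&=V_{a_0}(q(s))-V_{a_0}(p^+)+s\eta,\\
\gamma(s)&=q(s)+R^{-1}h(s)\,v.
\end{aligned}$$

Since $h(0)=h(1)=0$, the path $\gamma$ runs from $p^+$ to $p$. For all large $R$ it lies in a fixed compact subset of $\Omega$ and avoids $f(a)$. Also

$$\frac{d}{ds}V_a(\gamma(s))=(\psi(\gamma)-a_0)'\dot\gamma-\dot h-R\,v'(p-p^+).$$

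The first term tends uniformly to $\dot h-\eta$ as $R\to\infty$. So the derivative is negative for large $R$, and by part (vi), $w$ is reachable from $w^+$. Together with the original step, this contradicts Lemma 1.

We conclude that

$$D(a,w^+)-D(a,w)=\chi(w^+)-\chi(w)-a'(p^+-p)\le0$$

for every $a$ with $x'a=y$. An affine function that is bounded above on an affine subspace is constant there. Hence $p^+-p=tx$, which is (4), and then (5) gives (6). If $e\ne0$, Lemma 1 gives $w^+\neq w$, so $te\ge D(w,w^+)>0$. This proves Theorem 1. ∎

For Corollary 2, records of length one with a nonzero regressor define a continuous universal algorithm (2). Take its potential $\varphi$. If the regressors of a given record span $\mathbb R^N$, the first assertion is trivial. Otherwise apply the argument just given to the whole record, with $a_0$ fitting the record and $v$ orthogonal to all its regressors.

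An increase of $D(a_0,\cdot)$ would give a cycle that starts at $w^+$, reaches $w$ by records of length one, and returns by the given record. As in Lemma 1, this extends to a periodic spanning input for which (7) does not converge. So $D(a,\cdot)$ does not increase for any $a$ fitting the record, and $p^+-p$ lies in the span of the regressors. This is the optimality condition for the minimization in the second assertion. ∎
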